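# Universal Decoding With an Erasure Option: Beyond Random Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decoding with an erasure option over an unknown discrete memoryless channel. Merhav and Feder showed that random codes universally achieve a certain fraction of Forney's exponent. Huleihel, Weinberger and Merhav later found the exact fraction for constant composition random codes. Here the code is optimized along with the decoder.

We give a single-letter achievability condition that is never worse than random coding and is sometimes strictly better. We then determine the best fraction, with matching converses, in three settings:

1. At rate zero, among all codes, for every family whose transition probabilities are bounded away from zero.
2. At every positive rate and threshold, relative to the random coding exponents, for families closed under mixing with pure noise. The optimum is among codes of a given composition. For additive channels it is among all codes, even with feedback.
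3. For the class of all binary symmetric channels, among all codes, at all rates in $(0,\ln 2)$ and all positive thresholds, also relative to the expurgated exponents.

In the last setting the original criterion admits no positive fraction. When both exponents are scaled by the same factor, the optimal factor lies strictly between zero and one and is achieved by linear codes. The random coding ensembles achieve no positive fraction of the expurgated exponents.

## 1 Introduction

A receiver that does not know the channel cannot be sure that the rate is below capacity. It should therefore be allowed to withhold its decision and ask for more data, as in ARQ and rateless systems. For a known channel, Forney [1] found the rule that best trades erasures against undetected errors. At rate $R$ and threshold $T$, it gives a random coding exponent $E_1$ for failing to decode correctly, and $E_1+T$ for undetected errors.

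Merhav and Feder [2] asked how much of this survives when the channel is only known to lie in a family. Their main theorem gives a single-letter fraction $\xi$ such that one decoder achieves $\xi E_1$ and $\xi E_1+T$ throughout the family, on average over uniformly drawn codes. Huleihel, Weinberger and Merhav [3], building on [4], found the exact fraction for the constant composition ensemble and showed that it can be less than one. Other universal erasure rules are due to Csiszár and Körner [5, Theorem 10.11] and Moulin [6]. Recently, Elkayam and Feder [7] obtained weakened forms of Forney's exponents from general universal metrics.

The limit found in [3] belongs to an ensemble. It leaves open whether a well-chosen code does better, and what the best code can do. We address these two questions.

Theorem 1 gives deterministic codes that achieve everything the ensembles of [2] and [3] achieve. At every rate in $(0,\ln2)$ there are families of binary symmetric channels (BSCs) and thresholds for which these codes reach $\xi=1$ and the ensembles do not. Theorem 2 shows that the construction is optimal at rate zero, for families bounded away from zero.

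Theorems 3 and 4 concern positive rates. A family that contains pure noise imposes a sphere-packing constraint at a shifted rate. Such a constraint is ordinarily loose for channels operated below their critical rate. We show that it nevertheless determines the best fraction for families closed under mixing with noise. For BSCs this remains true against expurgated exponents. The problem for an arbitrary family at a positive rate contains that of the reliability function, and we do not solve it.

Section 2 fixes notation, and Section 3 states the problem. Section 4 constructs the code and the decoder. Section 5 presents the general optimality results, Section 6 treats the BSC, and Section 7 concludes.

## 2 Notation and Preliminaries

The alphabets $\mathcal X,\mathcal Y$ are finite, logarithms are natural, and $[t]_+=\max\{t,0\}$. The symbol $\doteq$ denotes equality up to a factor $e^{o(n)}$. We use the standard estimates of the method of types [5, Chapter 2].

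A code has equiprobable codewords $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$. A decoder consists of disjoint regions $\mathcal R_1,\dots,\mathcal R_M\subseteq\mathcal Y^n$, and it erases outside their union. On a memoryless channel $W$, the total and undetected error probabilities are
$$P_1=\frac1M\sum_m W(\mathcal R_m^c|\mathbf x_m),\qquad P_2=\frac1M\sum_m\sum_{m'\ne m}W(\mathcal R_m|\mathbf x_{m'}).$$
Forney's rule minimizes $P_1+e^{nT}P_2$, where $T\ge0$. His exponent, for the uniform input distribution $p$, is
$$E_1(W)=\max_{0\le s\le\rho\le1}\Big\{-\ln\sum_y\Big(\sum_xp(x)W^{1-s}(y|x)\Big)\Big(\sum_xp(x)W^{s/\rho}(y|x)\Big)^{\rho}-\rho R-sT\Big\}.\tag{1}$$

For an input distribution $P$ with positive rational entries, define
$$E_r(r,W)=\min_V\{D(V\|W|P)+[I(P,V)-r]_+\},\qquad E_{sp}(r,W)=\inf_{V:\,I(P,V)<r}D(V\|W|P).$$
The function $D(V\|W|P)+I(P,V)$ is strictly convex in $V$ where it is finite. Let $V_W$ be its minimizer, $R_0(W)$ its minimum, and $R_c(W)=I(P,V_W)$ the critical rate. Then
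$$E_r(r,W)\ge R_0(W)-r,\quad\text{with equality if } r\le R_c(W).\tag{2}$$

We call a function $F\ge0$ a *random coding benchmark* if
$$E_r(R,W)-T/2\le F(W)\le E_r(R,W).\tag{3}$$
There are two standard examples.

* The exact exponent of $P_1$ under Forney's rule, for the ensemble of composition $P$, is the benchmark of [3]. The upper bound in (3) is the ensemble tightness of $E_r$. For the lower bound, Forney's rule does at least as well in $P_1+e^{nT}P_2$ as the Csiszár–Körner rule with margin $T/2$. That rule has exponents $E_r(R+T/2,W)$ and $E_r(R,W)+T/2$ [5], [6].
* For additive channels on a finite abelian group, with $P$ uniform, (1) satisfies (3). The lower bound follows from $s=\rho/(1+\rho)$. The upper bound follows from Hölder's inequality, which shows that this $s$ maximizes the logarithmic term.

The converses use a standard change of measure.

**Lemma 1.** *Let $V,W$ be channels from a finite set $\mathcal S$ to $\mathcal Y$, with $V(\cdot|s)\ll W(\cdot|s)$ for all $s$. There is a constant $c$ such that, for every $\mathbf s\in\mathcal S^n$ of type $P_{\mathbf s}$ and every $A\subseteq\mathcal Y^n$ with $V(A|\mathbf s)\ge1/2$,*
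$$W(A|\mathbf s)\ge\tfrac14\exp\{-nD(V\|W|P_{\mathbf s})-c\sqrt n\}.$$

*Proof.* By Chebyshev's inequality, the log-likelihood ratio is at most $nD(V\|W|P_{\mathbf s})+c\sqrt n$ with $V$-probability at least $3/4$. Intersect this event with $A$. ∎

## 3 Unknown Channel – Problem Description

Let $\{W_\theta,\ \theta\in\Theta\}$ be a family of channels, and let $a\le b$ be real functions on $\Theta$. The pair $(a,b)$ is *achievable at rate* $R\ge0$ if there are codes and decoders, independent of $\theta$, with $M\to\infty$ and $\liminf\frac1n\ln M\ge R$, such that
$$\limsup_{n\to\infty}\frac1n\ln\big[e^{na(\theta)}P_1(\theta)+e^{nb(\theta)}P_2(\theta)\big]\le0\quad\text{for every }\theta.\tag{4}$$
It is *uniformly achievable* if (4) holds with a supremum over $\theta$ inside the logarithm. Our direct results are uniform, while our converses assume only (4). Codes have *composition* $P$ if, for each $n$, their words share a type that tends to $P$.

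Given a benchmark $F\ge0$, the *fraction $\xi$ with gap $\tau$* is the pair
$$a=\xi F,\qquad b=\xi F+\tau.$$
Two gaps are of particular interest.

* The gap $\tau=T$ is the criterion of [2], [3]. The supremum over $\theta$ of the bracket in (4) is then their competitive minimax ratio.
* The gap $\tau=\xi T$ scales both exponents, $F$ and $F+T$, by $\xi$. Scaling the second exponent is mentioned in [3, footnote 1].

For $\xi\le1$, both satisfy $\tau\ge\xi T$.

## 4 Derivation of a Universal Code and Erasure Decoder

Let $U$ be a time-sharing variable on a finite set $\mathcal U$, and let $P_{UX}$ have rational entries. Let $\mathcal Q(R)$ be the set of distributions $Q$ of $(U,X,X',Y)$ with
$$Q_{UX}=Q_{UX'}=P_{UX},\qquad I(X;X'|U)\le R.$$
Write $Q^{\mathsf T}$ for $Q$ with $X$ and $X'$ interchanged, and define
$$c(Q,\theta)=D(Q_{Y|UX}\|W_\theta|P_{UX})+[I(X';X,Y|U)-R]_+.$$

**Theorem 1.** *Let $R>0$. Suppose that for all $Q\in\mathcal Q(R)$ and all $\theta,\theta'\in\Theta$,*
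$$c(Q,\theta)\ge a(\theta)\quad\text{or}\quad c(Q^{\mathsf T},\theta')\ge b(\theta').\tag{5}$$
*Then $(a,b)$ is uniformly achievable at rate $R$ by codes of composition $P_X$. In particular, if $F>0$, every fraction below*
$$\sup_{P_{UX}}\ \inf_{\theta,\theta'}\ \inf_{Q\in\mathcal Q(R)}\max\Big\{\frac{c(Q,\theta)}{F(\theta)},\ \frac{c(Q^{\mathsf T},\theta')-T}{F(\theta')}\Big\}$$
*is uniformly achievable with gap $T$.*

*Comment.* The code comes from the packing argument of Csiszár and Körner [8]. The decoder accepts a message when every way of explaining the output as an undetected error is sufficiently unlikely.

*Proof.* We may assume that $P_{UX}$ is an $n$-type, since other lengths are handled by appending a bounded number of ignored symbols. Fix $\mathbf u$ of type $P_U$. Put $\kappa=|\mathcal U||\mathcal X|(1+|\mathcal X|)$ and $M=\lfloor e^{nR}/(4(n+1)^\kappa)\rfloor$. Draw $2M$ words independently and uniformly among those having joint type $P_{UX}$ with $\mathbf u$.

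Let $N_m(Q_{UXX'})$ count the $m'\ne m$ for which $(\mathbf u,\mathbf x_m,\mathbf x_{m'})$ has type $Q_{UXX'}$. A given pair has this type with probability at most $(n+1)^{|\mathcal U||\mathcal X|}e^{-nI(X;X'|U)}$. Hence
$$\mathbb E\sum_{Q_{UXX'}}N_m(Q_{UXX'})\,e^{nI(X;X'|U)}\le2M(n+1)^\kappa\le e^{nR}/2.$$
By Markov's inequality, some realization has at least $M$ words for which this sum is at most $e^{nR}$. Keep $M$ of them. Then
$$N_m(Q_{UXX'})\le e^{n[R-I(X;X'|U)]},\tag{6}$$
so every type of $(\mathbf u,\mathbf x_m,\mathbf x_{m'},\mathbf y)$ with $m\ne m'$ lies in $\mathcal Q(R)$.

Suppose $m$ is sent over $W_\theta$, and consider the event that $(\mathbf u,\mathbf x_m,\mathbf x_{m'},\mathbf Y)$ has type $Q$ for some $m'\ne m$. Write $D=D(Q_{Y|UX}\|W_\theta|P_{UX})$. The event has probability at most $e^{-nD}$. By the union bound, it also has probability at most $N_m(Q_{UXX'})e^{-n[D+I(X';Y|U,X)]}$. With (6), its probability is therefore at most
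$$e^{-nc(Q,\theta)}.\tag{7}$$

Say that $m$ *survives* $m'$ if the type $Q$ of $(\mathbf u,\mathbf x_m,\mathbf x_{m'},\mathbf y)$ satisfies $c(Q^{\mathsf T},\theta')\ge b(\theta')$ for all $\theta'$. The decoder outputs the first message that survives all the others, and erases if there is none. Let $L_n$ be the number of joint types, which is polynomial in $n$.

An undetected error requires a wrong message to survive the true one. By (7), applied to the transposed types, $P_2(\theta)\le L_ne^{-nb(\theta)}$. If the true message fails to survive some $m'$, then (5) forces $c(Q,\theta)\ge a(\theta)$ for the corresponding type. Thus
$$P_1(\theta)\le P_2(\theta)+L_ne^{-na(\theta)}\le2L_ne^{-na(\theta)}.\qquad∎$$

The next statement shows that Theorem 1 contains the guarantees of [2] and [3] for $R>0$ and $T\ge0$. It is a form of the ensemble converse of [3], and a short proof is included in the appendix.

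**Proposition 1.** *Let $R>0$. Draw $\lceil e^{nR}\rceil$ words independently, either uniformly from the type class of $P$, or uniformly from $\mathcal X^n$ (in which case $P$ is uniform). Suppose that (4) holds for the ensemble averages of $P_1$ and $P_2$, for some code-dependent decoders. Then (5) holds with $U$ constant, even without the restriction $I(X;X')\le R$.*

## 5 Performance

We begin with low rates. Let $\mathcal J$ be the convex hull of the product distributions $p\otimes p$ on $\mathcal X^2$. It is compact. For a distribution $J$ on $\mathcal X^2$, let
$$\mu_J(\theta,\theta',s)=-\sum_{x,x'}J(x,x')\ln\sum_yW_\theta^{1-s}(y|x)W_{\theta'}^s(y|x').$$
Consider the condition
$$\exists J\in\mathcal J\ \ \forall\theta,\theta':\qquad\max_{0\le s\le1}\big[\mu_J(\theta,\theta',s)-(1-s)a(\theta)-sb(\theta')\big]\ge0.\tag{8}$$

**Theorem 2.** *Suppose that $W_\theta(y|x)\ge\omega>0$ for all $\theta,x,y$.*

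1. *If $(a,b)$ is achievable at some rate $R\ge0$, by any codes, then (8) holds.*
2. *If (8) holds, then $(a-\eta,b-\eta)$ is uniformly achievable at every rate $R\ge0$, where $\eta=R+\sqrt{2R}\,\ln(1/\omega)$.*

*Thus (8) characterizes achievability at rate zero. For $F>0$, the best fraction with gap $T$ at that rate is*
$$\max_{J\in\mathcal J}\ \inf_{\theta,\theta'}\ \max_{0\le s\le1}\frac{\mu_J(\theta,\theta',s)-sT}{(1-s)F(\theta)+sF(\theta')}.\tag{9}$$

For positive rates, identify a distribution $\nu$ on $\mathcal Y$ with the *pure noise* channel whose rows all equal $\nu$. We consider two settings.

* **(A)** With each $W$, the family contains $(1-\lambda)W+\lambda\nu$ for all $\lambda\in[0,1]$ and all $\nu$. The codes are arbitrary codes of composition $P$.
* **(B)** The channels are additive on a finite abelian group, and $P$ is uniform. With each $W$, the family contains $(1-\lambda)W+\lambda\nu$ for all $\lambda\in[0,1]$ and the uniform $\nu$. The codes are arbitrary and may use noiseless feedback.

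Every family closed under output degradation is of the kind required in (A).

**Theorem 3.** *Assume (A) or (B). Let $R>0$, and let $F$ be a random coding benchmark. Let $0\le\xi\le1$, $\tau>0$ and $\tau\ge\xi T$. The fraction $\xi$ with gap $\tau$ is achievable if and only if*
$$\xi F(W)\le E_{sp}(R+\tau,W)\quad\text{for every }W\text{ in the family}.\tag{10}$$
*In that case it is uniformly achievable without feedback.*

Both proofs are in the appendix. Some remarks follow.

At $R=0$, the formula of [2] is (9) with $J$ uniform and with the average over $(x,x')$ placed inside the logarithm. By Jensen's inequality, moving the average outside increases the numerator, strictly so unless the inner sum is constant. Theorem 2 says that this change, together with the optimization over $J$, is all that better codes can offer at rate zero.

For a single positive channel, Theorem 2 shows that the largest $a$ for which $(a,a+T)$ is achievable at rate zero is $\max_{p,s}[\mu_{p\otimes p}(\theta,\theta,s)-sT]$. With this as $F$, (9) compares the best universal system with the best informed system, each optimized over all codes.

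The converse in Theorem 2 descends from the zero-rate bound of [9]. Its Ramsey-theoretic step is due to Komlós [10] and was brought into coding theory by Blinovsky. See [11] for that history and an application to mismatched decoding. The set $\mathcal J$ plays the same role for adversarial channels in [12].

In Theorem 3, necessity is a sphere-packing argument, related to the false-alarm constraint of asynchronous communication [13]. The direct part uses the exponent $\min\{E_{sp}(R+\tau,W),E_r(R+\tau/2,W)\}$, which can also be obtained from Moulin's rule [6] with weighting function $\max\{\tau,t+\tau/2\}$. The new step is that the second term never determines the fraction. If a channel has critical rate above $R+\tau$, its noisier versions with critical rate near $R+\tau$ already impose a constraint at least as strong through (10).

## 6 Example – the Binary Symmetric Channel

Let $\theta\in(0,1)$ be the crossover probability, and let $0<R<\ln2$. The formulas below are written for $\theta\le1/2$ and extended by the symmetry $\theta\leftrightarrow1-\theta$. Let $h$ be the binary entropy. Let $\delta(r)\le1/2$ solve $h(\delta(r))=\ln2-r$, and put $\delta=\delta(R)$. Define
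$$\beta(\theta)=\ln\frac{1-\theta}{\theta},\qquad g(d)=R+h(d)-\ln2,\qquad Z_s=\theta^{1-s}(1-\theta)^s+\theta^s(1-\theta)^{1-s},$$
and let $Z=Z_{1/2}$. The expurgated exponent and its erasure counterpart (cf. [14]) are
$$E_{ex}(\theta)=\min_{\delta\le d\le1-\delta}[-d\ln Z-g(d)],\qquad E_1^{ex}(\theta)=\max_{0\le s\le1}\ \min_{\delta\le d\le1-\delta}[-d\ln Z_s-g(d)-sT].$$
Since $Z_s\ge Z$, we have $E_{ex}-T/2\le E_1^{ex}\le E_{ex}$. Also, $R_0(\theta)=\ln2-\ln(1+Z)$, and with $d_\theta=Z/(1+Z)$,
$$E_{ex}(\theta)=R_0(\theta)-R+\min_{\delta\le d\le1-\delta}D(d\|d_\theta).\tag{11}$$
Let $F^*=\max\{E_1,E_1^{ex}\}$. This benchmark is unbounded as $\theta\to0$, so Theorem 3 does not cover it.

For $0<\tau<\ln2-R$, put $q=\delta(R+\tau)$ and define $\theta_c$ by $\beta(\theta_c)=2\beta(q)$. This is the BSC whose critical rate is $R+\tau$. The exponent $E_{sp}(R+\tau,\theta)$ equals $D(q\|\theta)$ for $\theta<q$ and vanishes for $q\le\theta\le1/2$.

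**Theorem 4.** *Let $F$ be $E_1$ or $F^*$. Let $0\le\xi\le1$, $0<\tau<\ln2-R$ and $\tau\ge\xi T$. Let $\Theta\subseteq(0,1)$ contain $1/2$ and $\theta_c$. The fraction $\xi$ with gap $\tau$ is achievable if and only if*
$$\xi F(\theta)\le E_{sp}(R+\tau,\theta)\quad\text{for all }\theta\in\Theta.\tag{12}$$
*The condition is necessary even with feedback. When it holds, linear codes achieve the fraction uniformly.*

*Proof.* Necessity is Lemma 3 in the appendix. Assume (12).

*The code.* Let $k$ be the largest integer with $(n+1)2^{k+1}\le e^{nR}$. For a $k\times n$ binary matrix $G$, let $S$ be the list of vectors $\mathbf uG$ and $\mathbf uG+\mathbf 1$, $\mathbf u\ne\mathbf 0$. Let $A_w$ count its members of weight $w$. For random $G$ each member is uniform, so the mean of $\sum_wA_w2^n/\binom nw$ is at most $e^{nR}$. We can therefore fix $G$ with
$$A_w\le e^{nR}2^{-n}\binom nw\le e^{ng(w/n)}\quad\text{for all }w.\tag{13}$$
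In particular, $A_w=0$ unless $\delta\le w/n\le1-\delta$.

*The decoder.* Put $\gamma=\beta(q)$ and $t=\tau/(2\gamma)$. Let $d_m$ be the Hamming distance from $\mathbf y$ to the nearer of $\mathbf x_m$ and $\mathbf x_m+\mathbf 1$. Decide on $m$ if
$$d_m\le qn\quad\text{and}\quad d_{m'}\ge d_m+tn\ \text{ for all }m'\ne m.$$
The rule is invariant under complementing $\mathbf y$, so it suffices to treat $\theta\le1/2$.

Let $\mathbf z$ be the noise and $|\mathbf z|$ its weight. A failure to decode correctly requires $|\mathbf z|>qn$, or $|\mathbf z+\mathbf c|<|\mathbf z|+tn$ for some $\mathbf c\in S$. An undetected error requires $|\mathbf z+\mathbf c|\le\min\{qn,|\mathbf z|-tn\}$ for some $\mathbf c\in S$.

*Channels with $\theta_c\le\theta\le1/2$.* Given $|\mathbf z|=vn$, the law of $|\mathbf z+\mathbf c|$ depends only on $|\mathbf c|$. Use the union bound and (13) to replace $\mathbf c$ by a uniform vector, and then apply Chernoff's bound. For every real $r$,
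$$\Pr\{\exists\,\mathbf c\in S:|\mathbf z+\mathbf c|\le rn\ \big|\ |\mathbf z|=vn\}\le e^{nR}e^{\gamma rn}\Big(\frac{1+e^{-\gamma}}2\Big)^n=e^{-n[\tau+\gamma(q-r)]}.\tag{14}$$
Write $E=E_{sp}(R+\tau,\theta)$. Then
$$D(v\|\theta)\ge E-\gamma[q-v]_+.\tag{15}$$
This is trivial for $\theta\ge q$. For $\theta<q$ it follows from convexity, because the derivative of $D(v\|\theta)$ at $v=q$ is $\beta(\theta)-\gamma\in[0,\gamma]$.

The weight $vn$ has probability at most $e^{-nD(v\|\theta)}$. For $P_1$, use (15) alone when $v>q$, and combine it with (14) at $r=v+t$ when $v\le q$. The resulting exponents are $E$ and $E+\tau/2$. For $P_2$, take $r=\min\{q,v\}$, which gives the exponent $E+\tau$. Hence
$$P_1\le(n+1)e^{-nE},\qquad P_2\le(n+1)e^{-n(E+\tau)}.$$
By (12), these bounds suffice.

*Channels with $\theta<\theta_c$.* Write $\beta=\beta(\theta)$. We have $\mathbb E\,e^{-\beta(|\mathbf z+\mathbf c|-|\mathbf z|)/2}=Z^{|\mathbf c|}$. With (13), this gives bounds of the Blokh–Zyablov type (see [14, Theorem 1]):
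$$P_1\le e^{-nD(q\|\theta)}+(n+1)e^{-n[E_{ex}(\theta)-\beta t/2]},\qquad P_2\le(n+1)e^{-n[E_{ex}(\theta)+\beta t/2]}.\tag{16}$$
Put $e_c=R_0(\theta_c)-R$. By (2), (3) and (12) at $\theta_c$,
$$\xi(e_c-T/2)\le\xi F(\theta_c)\le D(q\|\theta_c)=e_c-\tau.$$
Since $\tau\ge\xi T$, this yields
$$(1-\xi)e_c\ge\tau/2=\beta(\theta_c)t/2.\tag{17}$$

Now $-\ln Z=\ln\cosh(\beta/2)$ is convex in $\beta$ and vanishes at zero, and $g\ge0$ on $[\delta,1-\delta]$. Thus $E_{ex}/\beta$ is nondecreasing in $\beta$. By (11), $E_{ex}(\theta_c)\ge e_c$, so (17) extends to
$$(1-\xi)E_{ex}(\theta)\ge\beta t/2\ge\tau/2.$$
For $\theta<\theta_c$ the critical rate exceeds $R$, so $E_1\le R_0-R\le E_{ex}$ and hence $F\le E_{ex}$. Consequently
$$E_{ex}-\beta t/2\ge\xi F,\qquad E_{ex}+\beta t/2\ge\xi F+\tau.$$
Together with (12) and (16), this completes the proof. ∎

**Corollary 1.** *Let $\Theta=(0,1)$ and $T>0$, and let $F$ be $E_1$ or $F^*$.*

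1. *With gap $T$, no code achieves a positive fraction.*
2. *With gap $\xi T$, the supremum of the fractions achievable by arbitrary codes, with or without feedback, is*
$$\xi^\dagger=\sup\{\xi\in[0,1]:\ \xi F(\theta)\le E_{sp}(R+\xi T,\theta)\ \text{for all }\theta\}.$$
*Moreover, $0<\xi^\dagger\le(\ln2-R)/(\ln2-R+T/2)$.*
3. *The ensembles of Proposition 1 achieve no positive fraction of $F^*$.*

*Proof.* For the BSC, the expression maximized in (1) is
$$\rho(\ln2-R)-\ln[\theta^{1-s}+(1-\theta)^{1-s}]-\rho\ln[\theta^{s/\rho}+(1-\theta)^{s/\rho}]-sT.\tag{18}$$
Taking $\rho=1$ and $s$ small shows that $E_1(\theta)\to\ln2-R$ as $\theta\to0$.

For part 1, by Lemma 3 it suffices to find $\theta$ with $E_{sp}(R+T,\theta)=0<E_1(\theta)$. If $R+T\ge\ln2$, any small $\theta$ will do. Otherwise take $\theta=\delta(R+T)$ and $s=\lambda\rho$. As $\rho\to0$, (18) equals
$$\rho\{\ln2-R-\lambda h(\theta)-\ln[\theta^\lambda+(1-\theta)^\lambda]-\lambda T\}+o(\rho).$$
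The expression in braces vanishes at $\lambda=1$ and has derivative $-T$ there. It is therefore positive for $\lambda$ slightly below one.

In part 2, a positive $\xi$ satisfying the displayed condition has $R+\xi T<\ln2$. The formula thus follows from Theorem 4 and Lemma 3. The upper bound follows from (17) and $e_c\le\ln2-R$.

For positivity, we first show that $F$ vanishes on $[\theta_0,1/2]$ for some $\theta_0<\delta$. Apply
$$\ln[\theta^\lambda+(1-\theta)^\lambda]\ge h(v)+\lambda[v\ln\theta+(1-v)\ln(1-\theta)]$$
to the two logarithms in (18), with $v=\theta$ and $v=\delta$ respectively. This bounds (18) by $s[(\delta-\theta)\beta(\theta)-T]$, which proves the claim for $E_1$. At $\theta=\delta$ we have $Z\ge2\delta$, so $d_\theta\in[\delta,1/2]$, and (11) gives $E_{ex}(\delta)=R_0(\delta)-R<0$. Since $E_{ex}$ is continuous and nonincreasing, the claim follows for $F^*$.

Now fix $v\in(\theta_0,\delta)$. On $(0,\theta_0]$ we have $F\le\ln2+\beta/4$, while $D(v\|\theta)$ is positive, continuous and at least $v\beta-\ln2$. Hence $D(v\|\theta)\ge cF(\theta)$ there, for some $c\in(0,1)$. Every $\xi\le c$ with $\delta(R+\xi T)\ge v$ satisfies the condition.

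Part 3 holds because the ensemble exponent of $P_1$ is at most $\ln2$, while $F^*$ is unbounded. ∎

Part 1 shows that the positive values tabulated in [2] for $R,T>0$, which were obtained by a grid search, cannot hold for the full class. The original criterion is nondegenerate on smaller classes. For example, let $R+T<\ln2$, $\tau=T$ and $\Theta=(0,\theta_1]\cup\{1/2\}$, with $\theta_c\le\theta_1<q$. This describes a link that is either good or disconnected. By Theorem 4, its best fraction over all codes is $\inf_{\theta\le\theta_1}D(q\|\theta)/F(\theta)$. The estimates above place this number in $(0,1)$.

Finally, Theorem 1 strictly improves the exact random coding fraction, with the benchmark and the criterion unchanged.

**Corollary 2.** *Let $\Theta=(0,\theta_1]$, where $\theta_1<1/2$ and $d_{\theta_1}<\delta$, and let $0<T\le D(\delta\|d_{\theta_1})$. For $F=E_1$ and gap $T$, Theorem 1 achieves $\xi=1$. The best fraction of either ensemble in Proposition 1, with $P$ uniform, is strictly less than one.*

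*Proof.* Take $U$ constant and $P$ uniform. For $Q\in\mathcal Q(R)$, the number $d=Q(X\ne X')$ lies in $[\delta,1-\delta]$, and
$$c(Q,\theta)\ge D\big(Q_{Y|XX'}\,\|\,W_\theta(\cdot|X)\,\big|\,Q_{XX'}\big)-g(d).$$
Suppose that $Q(Y\ne X)\ge Q(Y\ne X')$. Then this divergence is at least the divergence from $W_\theta(\cdot|X')$, and the average of the two is at least $-d\ln Z$. So $c(Q,\theta)\ge E_{ex}(\theta)$ for all $\theta\in\Theta$. In the opposite case the same holds for $Q^{\mathsf T}$.

On $\Theta$ we have $d_\theta\le d_{\theta_1}<\delta$. The minimizer $V_{W_\theta}$ is a BSC whose crossover probability $v\le1/2$ satisfies $v\le2v(1-v)=d_\theta<\delta$, so $R<R_c(\theta)$. By (2), (3) and (11), $E_{ex}\ge E_1+T$. Thus (5) holds with $\xi=1$.

For the ensembles, apply Proposition 1 with $X$ and $X'$ conditionally independent given $Y$, and joined to $Y$ by $W_\theta$ and $W_{\theta'}$. It requires
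$$\xi E_1(\theta)\le\ln2-h(\theta')-R\quad\text{or}\quad\xi E_1(\theta')+T\le\ln2-h(\theta)-R.$$
Choose $\theta'$ so small that $E_1(\theta')+T>\ln2-R$. Then choose $\theta$ so small that $E_1(\theta)>\ln2-h(\theta')-R$. Both alternatives fail for $\xi$ near one. ∎

For instance, $R=0.05$, $\theta_1=0.01$ and $0<T\le0.09$ satisfy the hypotheses. The gain in this example comes from expurgation alone.

## 7 Conclusion

The random coding fraction is not, in general, the limit of universal erasure decoding. We have given codes that always match it and sometimes exceed it. We have also found the limit at rate zero for families bounded away from zero, and at positive rates for the families of Theorems 3 and 4. In the latter cases, the only obstruction is the need to reject pure noise.

Theorems 3 and 4 measure performance against known achievable exponents, and they require $\tau\ge\xi T$. Smaller gaps, and general families at positive rates, are not settled here.

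## Appendix – Proofs of Proposition 1 and Theorems 2 and 3

### A.1 Proof of Proposition 1

Suppose (5) fails for $Q,\theta,\theta'$. Put $V=Q_{Y|X}$, $V'=Q_{Y|X'}$, $j=I(P,V)-R$ and $j'=I(P,V')-R$. Since $I(X';X,Y)\ge I(X';Y)$, and symmetrically,
$$D(V\|W_\theta|P)+[j']_+<a(\theta),\qquad D(V'\|W_{\theta'}|P)+[j]_+<b(\theta').\tag{A.1}$$
The pairs $(V,V')$ with $PV=PV'$ and finite divergences form a rational polytope, on which both left sides are continuous. We may therefore take $V,V'$ rational, and let $n$ run through multiples of a common denominator of $P\times V$ and $P\times V'$.

Fix $\mathbf y$ of type $PV$. Let $N$ count the words in the first half of the code that have joint type $P\times V$ with $\mathbf y$. Let $N'$ count those in the second half with joint type $P\times V'$. These are independent binomial variables with means $\doteq e^{-nj}$ and $\doteq e^{-nj'}$. The Paley–Zygmund inequality gives
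$$\Pr\{N\ge\max(1,\mathbb EN/2)\}\ge\tfrac18\min(1,\mathbb EN),$$
and likewise for $N'$. Up to factors $e^{o(n)}$, we thus have $N\ge e^{n[-j]_+}$ and $N'\ge e^{n[-j']_+}$ with probability at least $e^{-n([j]_++[j']_+)}$.

If the decoder outputs a first-half message at $\mathbf y$, then each of the $N'$ messages incurs an undetected error there. Otherwise none of the $N$ messages is decoded there. So $\mathbf y$ contributes to $e^{na(\theta)}P_1(\theta)+e^{nb(\theta')}P_2(\theta')$ at least
$$\frac1M\min\Big\{Ne^{n[a(\theta)-D(V\|W_\theta|P)-H(V|P)]},\ N'e^{n[b(\theta')-D(V'\|W_{\theta'}|P)-H(V'|P)]}\Big\}.$$
Take expectations, sum over the $\doteq e^{nH(PV)}$ vectors $\mathbf y$, and use $j+[-j]_+=[j]_+$. The total grows with an exponent at least the smaller of the two slacks in (A.1). This contradicts (4). ∎

### A.2 Proof of Theorem 2

For positive distributions $A,B$ on $\mathcal Y$ and $0\le s\le1$,
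$$\min_K[(1-s)D(K\|A)+sD(K\|B)]=-\ln\sum_yA^{1-s}(y)B^s(y).\tag{A.2}$$
When $A,B$ are rows of channels in the family, this quantity lies in $[0,\ell]$, where $\ell=\ln(1/\omega)$. Hence $\mu_J$ is $\ell$-Lipschitz in $J$ for the $L_1$ norm.

*Direct part.* Let $R>0$ and $\epsilon>0$. Choose a rational $P_{UX}$ such that $\sum_uP_U(u)\,P_{X|u}\otimes P_{X|u}$ is within $\epsilon$ in $L_1$ of the $J$ in (8). By Pinsker's inequality, every $Q\in\mathcal Q(R)$ has $\|Q_{XX'}-J\|_1\le\epsilon+\sqrt{2R}$. By the chain rule,
$$c(Q,\theta)\ge D\big(Q_{Y|UXX'}\,\|\,W_\theta(\cdot|X)\,\big|\,Q_{UXX'}\big)-R.$$
The same bound for $Q^{\mathsf T}$, together with (A.2), gives
$$(1-s)c(Q,\theta)+s\,c(Q^{\mathsf T},\theta')\ge\mu_J(\theta,\theta',s)-\eta-\ell\epsilon.$$
Taking the maximizing $s$ in (8), we see that (5) holds for $(a-\eta-\ell\epsilon,\ b-\eta-\ell\epsilon)$. Apply Theorem 1, and let $\epsilon\to0$ sufficiently slowly with $n$. For rate zero, also let $R\to0$ sufficiently slowly.

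For the converse we use the following form of Komlós's lemma [10], [12].

**Lemma 2.** *For every $\epsilon>0$ there is $M_0$, independent of $n$, such that any $M_0$ words in $\mathcal X^n$ include a pair whose joint type is within $\epsilon$ of $\mathcal J$.*

*Proof.* Partition the joint types into cells of side $\sigma$. Color each pair $i<j$ by the cell containing the type of $(\mathbf x_i,\mathbf x_j)$. For $M_0$ large, Ramsey's theorem gives $2L$ words whose pairs all have one color. Their types are all within $\sigma$, entrywise, of the type $J$ of one such pair.

Let $p_t$ and $p'_t$ be the empirical distributions of the $t$-th symbols of the first $L$ and the last $L$ of these words. Write $\langle\cdot\rangle$ for the average over $t$. Then $\langle p_t\otimes p_t'\rangle$ is within $\sigma$ of $J$ entrywise. Both $\langle\|p_t\|_2^2\rangle$ and $\langle\|p_t'\|_2^2\rangle$ are at most $\operatorname{tr}J+|\mathcal X|\sigma+1/L$. Therefore
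$$\langle\|p_t-p_t'\|_2^2\rangle\le4|\mathcal X|\sigma+2/L.$$
So $J$ is within $\sigma+\sqrt{4|\mathcal X|\sigma+2/L}$, entrywise, of $\langle p_t\otimes p_t\rangle\in\mathcal J$. Take $\sigma$ small and $L$ large. ∎

*Converse part.* Fix a finite $\Theta_0\subseteq\Theta$ and $\epsilon>0$. By (4) and Markov's inequality, for large $n$ at least half of the messages have the following property. For every $\theta\in\Theta_0$, their conditional total and undetected error probabilities are at most $e^{-n[a(\theta)-\epsilon]}$ and $e^{-n[b(\theta)-\epsilon]}$, respectively.

Since $M\to\infty$, Lemma 2 gives two such messages $m,m'$ whose joint type is within $\epsilon$ of $\mathcal J$. Along a subsequence, these types converge to some $J_\epsilon$. For $\theta,\theta'\in\Theta_0$,
$$W_\theta(\mathcal R_m^c|\mathbf x_m)\le e^{-n[a(\theta)-\epsilon]},\qquad W_{\theta'}(\mathcal R_m|\mathbf x_{m'})\le e^{-n[b(\theta')-\epsilon]}.$$

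Let $K(y|x,x')$ be any channel. Let $D_1(K)$ and $D_2(K)$ be its divergences from $W_\theta(\cdot|x)$ and $W_{\theta'}(\cdot|x')$, averaged over $J_\epsilon$. One of $\mathcal R_m$ and $\mathcal R_m^c$ has probability at least $1/2$ under $K(\cdot|\mathbf x_m,\mathbf x_{m'})$. Lemma 1 therefore gives
$$\max\{D_1(K)-a(\theta),\ D_2(K)-b(\theta')\}\ge-\epsilon.$$
The divergences are convex and continuous in $K$. The minimax theorem and (A.2) yield
$$\max_{0\le s\le1}[\mu_{J_\epsilon}(\theta,\theta',s)-(1-s)a(\theta)-sb(\theta')]\ge-\epsilon.$$
A limit point of $J_\epsilon$ as $\epsilon\to0$ lies in $\mathcal J$ and satisfies the inequalities of (8) on $\Theta_0$. Each pair $(\theta,\theta')$ defines a closed subset of the compact set $\mathcal J$, and we have shown that any finitely many of these subsets intersect. Hence they all intersect, which is (8).

Solving (8) for $\xi$, with $a=\xi F$ and $b=\xi F+T$, gives (9). ∎

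### A.3 Proof of Theorem 3

**Lemma 3.** *Let $(a,b)$ be achievable at rate $R$, with $b\ge\tau>0$. Assume one of the following:*

* *The family contains all pure noise channels, and the codes have composition $P$.*
* *The channels are additive, the family contains the uniform noise channel, and $P$ is uniform. The codes are arbitrary and may use feedback.*

*Then $a(W)\le E_{sp}(R+\tau,W)$ throughout the family.*

*Proof.* Suppose that $I(P,V)<R+\tau$ and $D(V\|W|P)<a(W)-2\epsilon$ for some $V$ and $\epsilon>0$. Put $\nu=PV$.

Consider the first setting. For large $n$, at least half of the messages satisfy $W(\mathcal R_m^c|\mathbf x_m)\le e^{-n[a(W)-\epsilon]}$. By Lemma 1, they have $V(\mathcal R_m|\mathbf x_m)>1/2$. A second application of Lemma 1 gives $\nu^n(\mathcal R_m)\ge e^{-nI(P,V)-o(n)}$, uniformly over these messages. On the channel $\nu$, therefore,
$$P_2=\frac{M-1}M\sum_m\nu^n(\mathcal R_m)\ge e^{-n[I(P,V)-R]-o(n)}.$$
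This contradicts $b(\nu)\ge\tau$.

In the second setting, average $V(y+g|x+g)$ over the group elements $g$. By convexity this increases neither $D$ nor $I$, so we may take $V$ additive and $\nu$ uniform. For each message, with or without feedback, the map from noise sequences to output sequences is a bijection. Apply the same argument to the preimages of the regions $\mathcal R_m$, using the three noise distributions in Lemma 1. ∎

Lemma 3 proves the necessity of (10). Sufficiency rests on the next lemma.

**Lemma 4.** *Under the hypotheses of Theorem 3, condition (10) implies that $\xi F(W)\le E_r(R+\tau/2,W)$ throughout the family.*

*Proof.* Suppose first that $R_c(W)<R+\tau$. Let $V$ satisfy $I(P,V)\ge R+\tau$, and let $R_c(W)<r<R+\tau$. The segment from $V$ to $V_W$ contains a channel $V''$ with $I(P,V'')=r$. By convexity and the minimality of $V_W$,
$$E_{sp}(R+\tau,W)\le D(V''\|W|P)\le D(V\|W|P)+I(P,V)-r.$$
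Let $r\uparrow R+\tau$. Channels $V$ with $I(P,V)<R+\tau$ satisfy $E_{sp}(R+\tau,W)\le D(V\|W|P)$ by definition. Hence
$$E_{sp}(R+\tau,W)\le E_r(R+\tau,W)\le E_r(R+\tau/2,W),$$
and (10) gives the claim.

Now suppose that $R_c(W)\ge R+\tau$. Let $W_\lambda=(1-\lambda)W+\lambda\nu$, with $\nu$ uniform. The function $D(V\|W_\lambda|P)+I(P,V)$ is jointly lower semicontinuous, and for fixed $V$ it is continuous in $\lambda$ with values in $[0,\infty]$. So, as $\lambda_k\to\lambda$, every limit point of the minimizers $V_{W_{\lambda_k}}$ is a minimizer at $\lambda$. By uniqueness, $R_c(W_\lambda)$ is continuous. It vanishes at $\lambda=1$.

For $r\in(R,R+\tau)$ we can thus choose $\lambda$ with $R_c(W_\lambda)=r$. Put $e_\lambda=R_0(W_\lambda)-R$. By (2), (3) and (10),
$$\xi(e_\lambda-T/2)\le\xi F(W_\lambda)\le E_{sp}(R+\tau,W_\lambda)\le D(V_{W_\lambda}\|W_\lambda|P)=e_\lambda-(r-R).$$
Since $\xi T\le\tau$, we obtain $(1-\xi)e_\lambda\ge r-R-\tau/2$.

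The channel $W_\lambda$ is a degraded version of $W$. Data processing, applied to both $D$ and $I$, gives $R_0(W_\lambda)\le R_0(W)$. By (2), this says that $e_\lambda\le E_r(R,W)$. Letting $r\uparrow R+\tau$, we find $(1-\xi)E_r(R,W)\ge\tau/2$. Therefore
$$\xi F(W)\le\xi E_r(R,W)\le E_r(R,W)-\tau/2=E_r(R+\tau/2,W).\qquad∎$$

It remains to verify (5), with $U$ constant. Given $Q$, put $V=Q_{Y|X}$, $V'=Q_{Y|X'}$, $j=I(P,V)-R$ and $j'=I(P,V')-R$. For channels $W,W'$ in the family,
$$c(Q,W)\ge D(V\|W|P)+[j']_+,\qquad c(Q^{\mathsf T},W')\ge D(V'\|W'|P)+[j]_+.$$
There are three cases.

* If $j<\tau$, then $c(Q,W)\ge E_{sp}(R+\tau,W)\ge\xi F(W)$ by (10).
* If $j\le j'+\tau/2$, then $c(Q,W)\ge E_r(R+\tau/2,W)\ge\xi F(W)$ by Lemma 4.
* Otherwise $j\ge\tau+[j'-\tau/2]_+$. Then $c(Q^{\mathsf T},W')\ge\tau+E_r(R+\tau/2,W')\ge\xi F(W')+\tau$, again by Lemma 4.

Theorem 1 now completes the proof of Theorem 3. ∎
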